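# The Exact Data Efficiency of Bootstrapping Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapping diffusion (Ma, 2025) trains denoisers on partial views and then fits a residual denoiser on $N$ full samples of dimension $m$. Its generalization bound has an excess term of order $m\sqrt{\log\mathcal N/N}$, where $\mathcal N$ is a covering number. The correlation missed by the views does not appear in it. We prove bounds that depend on this correlation. For arbitrary views and residual networks, we obtain a fast rate in which the Rényi total correlation between patches can replace the dimension in front of $\log\mathcal N$. For $I$ disjoint patch views, we also find the optimal error exactly. Suppose that the total correlation is at most $\kappa$, the density ratio has a bounded second moment, and $I^k\ll N\ll I^{k+1}$. Then the minimax error converges to $\kappa\eta^{k+1}$, where $\eta$ is the squared maximal correlation between a patch and its noisy version. A bootstrapped denoiser attains this limit with no smoothness or realizability assumption. Without the moment condition, the minimax error stays above $\kappa\eta-o(1)$ for every subexponential $N$.

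## 1 Introduction

Full-resolution training data are often scarce, while patches and low-resolution copies are plentiful. Ma (2025) proposed to learn a denoiser for each such view, combine the denoisers, and use the full samples only to learn a correction.

The main result of that paper, its Theorem 4, concerns data in $[-U,U]^m$ and a residual class with bias $\Delta^2$. At confidence $1-\delta$, its bound is no smaller than
$$\Delta^2+c\,mU^2\sqrt{\log(\mathcal N/\delta)/N}.\tag{1}$$
The paper then argues informally that the data requirement is proportional to the information missed by the views, and that the method is nearly first-order optimal. However, (1) does not contain that information, the bias is not estimated, and there is no lower bound.

This paper strengthens (1) and determines in what sense the informal claims hold. Its contributions are as follows.

- In the full generality of Ma's theorem, we replace the complexity term of (1) by $v\log\mathcal N/N$. The factor $v$ is always $O(mU^2)$. It is free of $m$ when the residuals and the Rényi total correlation are bounded (Theorem 1).
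- For disjoint patches, we eliminate both the bias and the covering number. With $O(I^k)$ full samples, the error is at most $\eta^{k+1}$ times the uncaptured information, up to any fixed tolerance (Theorems 2 and 3).
- We show that the exponent $k$ and the constant $\eta^{k+1}$ are optimal among all estimators, and that the moment condition cannot be dropped (Theorems 4 and 5). Thus the optimal *error* is proportional to the uncaptured information, but the *sample size* is not.

## 2 Related Work

Training from corrupted observations was studied by Daras et al. (2023), and training from local marginals by Gottwald et al. (2025). Fast-rate bounds for denoising score matching were developed by Oko et al. (2023), with corrections and extensions by Yakovlev and Puchkin (2025) and Stéphanovitch et al. (2025). The closest result on residual training is due to Yang and Madrid Padilla (2026). Their oracle inequality, stated for an integrated score risk, multiplies the entropy of the residual class by the ambient dimension. Their rates assume a compositional residual, and they leave lower bounds open. Degree-based lower bounds for score estimation in another model appear in arXiv:2612.27425.

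Several of our tools come from earlier work. Writing a residual through a density ratio follows Ouyang et al. (2024). Theorem 1 uses the offset symmetrization of Liang et al. (2015). Low-degree approximation of noisy scores was used by Gatmiry et al. (2024), and staircase learning curves are known for kernel regression (Ghorbani et al., 2021). Decomposing polynomials into nearly Gaussian ones is due to Kane (2017), De and Servedio (2014) and Herry et al. (2024). The underlying central limit theorems go back to de Jong (1990) and Nourdin et al. (2010). We prove the versions that we need.

The main new ingredient is Theorem 2, a higher-order contraction inequality for relative entropy. To our knowledge, neither it nor the resulting minimax formula was known.

## 3 Preliminary

### 3.1 Diffusion models

Let $X\sim p$. We index time by the signal-to-noise ratio $s$ and write
$$Y_s=X+s^{-1/2}Z,\qquad z=(Y_s,s),\qquad D_p(z)=\mathbb E_p[X\mid z],$$
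where $Z$ is standard Gaussian and $s$ is drawn independently from a schedule. The generalization error of a denoiser $f$ is
$$R(f)=\mathbb E_p\|f(z)-D_p(z)\|^2 .$$
Given i.i.d. samples $X_1,\dots,X_N$, each with $K\ge1$ independently noised versions $z_{n,j}$, the training loss is
$$\widehat L(f)=\frac1{NK}\sum_{n,j}\|f(z_{n,j})-X_n\|^2 .$$

### 3.2 Covering numbers

For a class $\mathcal F$ and a radius $\epsilon$, let $\mathcal N$ be the least integer with the following property. For any $z_1,\dots,z_N$, some $\mathcal N$ members of $\mathcal F$ form an $\epsilon$-cover in the distance $(N^{-1}\sum_n\|r(z_n)-r'(z_n)\|^2)^{1/2}$. Assumption 1 of Ma (2025) bounds such empirical covering numbers for neural networks. Suprema and minimizers are assumed measurable.

### 3.3 Notation and additional assumptions

As in Ma (2025), the data and all denoisers take values in $[-U,U]^m$. Split the coordinates into patches $X^1,\dots,X^I$ of size $b$, with laws $p_i$. Put
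$$q=p_1\otimes\dots\otimes p_I,\qquad \ell=\frac{dp}{dq},\qquad \kappa(p)=KL(p\|q),\qquad \kappa_2(p)=\log\mathbb E_q\ell^2 .$$
Both quantities are infinite if $p\not\ll q$. Exact patch denoisers combine to $D_q$ and generate $q$. Hence the total correlation $\kappa(p)$ is precisely Ma's uncaptured information for patch views.

Fix a terminal ratio $S<\infty$, and let $p^S$ be the law of $Y_S$ under $p$. The operator $Th=\mathbb E_q[h(X)\mid Y_S]$ factors as $T=\bigotimes_iT_i$. Define
$$\eta(p)=\max_i\ \sup\{\|T_i\phi\|_2^2:\ \mathbb E_{p_i}\phi=0,\ \mathbb E_{p_i}\phi^2\le1\}.$$

Let $\varphi$ be the density of $N(0,S^{-1}\mathrm{Id}_b)$, and put $\varphi_\pm(y)=\varphi(y)\exp\{\pm S(\sqrt bU\|y\|+bU^2/2)\}$. For $x\in[-U,U]^b$,
$$\varphi_-(y)\le\varphi(y-x)\le\varphi_+(y),\qquad C_\varphi:=\int\varphi_+^2/\varphi_-<\infty.\tag{2}$$
The patch channel can therefore be simulated so that it ignores its input with probability $\int\varphi_-$. Consequently $\eta(p)\le\rho^2:=1-\int\varphi_-<1$.

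For a positive function $h$, let $h\cdot q$ denote the probability law proportional to $hq$. For a probability density $F$, write $\mathrm{Ent}\,F=\mathbb E[F\log F]$.

## 4 Bootstrapping Diffusion with Low-Degree Tilts

In its general form, bootstrapping diffusion builds a denoiser $g$ from view data that are independent of the full samples. It then minimizes $\widehat L(g+r)$ over a residual class $\mathcal F$. Our sharp results use the following choice of $g$ and $\mathcal F$.

Let $L$ be a power of two, and divide $[-U,U]^b$ into $L^b$ equal cubic cells. A *polynomial of degree at most $k$* is a sum of functions that each depend only on the cells of at most $k$ patches. Let $\mathcal D_L$ consist of all functions
$$h=F(\mathrm{clip}\,G_1,\dots,\mathrm{clip}\,G_L).$$
Here the $G_j$ are polynomials of degree at most $k$, clipping is to $[-L,L]$, and $F:[-L,L]^L\to[1/L,L]$ is $L$-Lipschitz. These classes increase with $L$.

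**Algorithm 1** (parameters $k,L,\alpha$). The input is $N$ full samples and, independently of them, $N'$ i.i.d. samples from each $p_i$.

1. Add the center of every cell to the $i$th patch dataset, and let $\hat p_i$ be the resulting empirical law. Put $\hat q=\bigotimes_i\hat p_i$ and $g=D_{\hat q}$.
2. Choose a smallest $\alpha$-net $\mathcal H\subset\mathcal D_L$ in $L^1(\hat q)$. Put $r_h=D_{h\cdot\hat q}-g$.
3. Return $\hat f=g+r_h$, where $h\in\mathcal H$ minimizes $\widehat L(g+r_h)$.

## 5 Theoretical Analysis

We first relate the denoising error to KL divergence and treat arbitrary residual classes. We then analyze Algorithm 1 and prove that it is optimal.

### 5.1 From denoising error to KL divergence

The likelihood weighting takes $s$ uniform on $(0,S]$. For this schedule, write $\mathcal R(f)=\frac S2R(f)$. This is the weighted error that Ma (2025, Section 5.1) converts into KL divergence, stopped at noise variance $1/S$. For any two laws $p,p'$ on the cube, the mismatched estimation identity (Verdú, 2010) states that
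$$\mathcal R(D_{p'})=\frac12\int_0^S\mathbb E_p\|D_{p'}-D_p\|^2\,ds=KL(p^S\|p'^S).\tag{3}$$

### 5.2 Generalization error bound for general residual classes

**Theorem 1.** Consider any schedule, any $K\ge1$, any base denoiser $g$ and any residual class $\mathcal F$. Put
$$\Delta^2=\inf_{r\in\mathcal F}R(g+r),\qquad M=\sup_{r,r'\in\mathcal F}\sup_z\|r(z)-r'(z)\|,$$
$$v=M^2+U^2\min\{m,\ b(\kappa_2(p)+\log(eN))\}.$$
Let $\hat r$ minimize $\widehat L(g+r)$, and let $\gamma,\delta\in(0,1)$. With probability at least $1-\delta$,
$$R(g+\hat r)\le(1+\gamma)\Delta^2+\frac{C\,[\,v\log\mathcal N+mU^2\log(2/\delta)\,]}{\gamma N}+C\epsilon\sqrt m\,U,$$
where $C$ is an absolute constant.

*Proof.* See Appendix B.

Since $v\le5mU^2$ and $\Delta^2\le4mU^2$, optimizing $\gamma$ recovers the rate (1) even in the worst case.

The term $M^2$ explains the value of regularizing the size of the residual. Suppose that every residual is projected onto a ball of radius $CU\sqrt{b(\kappa_2+\log(eN))}$. Then $v=O(bU^2(\kappa_2+\log(eN)))$. Appendix B shows that $\mathcal N$ does not increase, and that $\Delta$ increases by at most $(\mathbb E_p\|g-D_q\|^2)^{1/2}+2U\sqrt{m/N}$.

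### 5.3 The bias of low-degree residuals

**Theorem 2.** Fix $b,U,S$, a bound $B<\infty$, an integer $k\ge1$ and $\delta>0$. There is an $L$ such that, for every $I$ and every $p$ with $\mathbb E_q\ell^2\le B$, some $h\in\mathcal D_L$ satisfies
$$KL\big(p^S\,\|\,(h\cdot q)^S\big)\le\eta(p)^{k+1}\kappa(p)+\delta .$$

*Proof.* See Appendix C.

The number $L$ does not depend on $I$. Simply truncating $\ell$ at degree $k$ controls a squared $L^2$ error by $\eta^{k+1}\chi^2(p\|q)$, which can be exponentially larger than $\eta^{k+1}\kappa$. Allowing a nonlinear function of several polynomials gives the sharp dependence on $\kappa$.

### 5.4 Generalization bound in terms of the uncaptured information

**Theorem 3.** Fix $b,U,S,B,k,\delta$ as in Theorem 2. There are $L,\alpha,C$, depending only on these parameters, with the following property. For every $I$, every $p$ with $\mathbb E_q\ell^2\le B$, and all
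$$N\ge CI^k,\qquad N'\ge CI,\qquad K\ge1,$$
Algorithm 1 satisfies
$$\mathbb E\,\mathcal R(\hat f)\le\eta(p)^{k+1}\kappa(p)+\delta .$$

*Proof.* See Appendix D.

The algorithm needs to know neither $\kappa(p)$ nor $\eta(p)$. Its residual class has entropy $O(I^k)$. At entropy $I^k$, the bound (1) needs $N\gg I^{k+2}$, and a fast rate with prefactor $m$ needs $N\gg I^{k+1}$.

### 5.5 First-order optimal data efficiency

Fix a patch law $\mu$ that is not a point mass, and let $\eta=\eta(\mu^{\otimes I})$, which does not depend on $I$. Define
$$\mathfrak M_{I,N}(\kappa,B)=\inf_{\hat f}\ \sup_p\ \mathbb E\,\mathcal R(\hat f).$$
The supremum is over all $p$ with every $p_i=\mu$, with $\kappa(p)\le\kappa$, and with $\mathbb E_q\ell^2\le B$. The infimum is over all possibly randomized estimators that see $N$ full samples and know $\mu$. Knowing $\mu$ amounts to having unlimited unpaired patch data.

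**Theorem 4.** Let $\kappa>0$, $e^{2\kappa}\le B<\infty$ and $k\ge1$. If $I\to\infty$ and $N=o(I^{k+1})$, then $\liminf\mathfrak M_{I,N}(\kappa,B)\ge\kappa\eta^{k+1}$. If also $N/I^k\to\infty$, then
$$\boxed{\ \mathfrak M_{I,N}(\kappa,B)\longrightarrow\kappa\,\eta^{k+1}.\ }$$

*Proof.* See Appendix E.

By Theorems 3 and 4, for $k\ge2$, any target error strictly between $\kappa\eta^{k+1}$ and $\kappa\eta^k$ has sample complexity $\Theta(I^k)$. Multiplying $\kappa$ by the constant $1/\eta$ therefore multiplies the data requirement by order $I$.

The next theorem shows that small uncaptured information alone does not give the same guarantee.

**Theorem 5.** If $\kappa>0$, $I\to\infty$ and $\log N=o(I)$, then $\liminf\mathfrak M_{I,N}(\kappa,\infty)\ge\kappa\eta$.

*Proof.* See Appendix F.

### 5.6 Explicit constants and arbitrary views

The constants in Theorems 2 and 3 come from compactness and are not explicit. Under a stronger assumption, a classical projection estimator gives explicit constants for any base model, at the cost of sharpness.

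**Proposition 6.** Let $q$ be any known law on the cube, and suppose $1/B\le dp/dq\le B$. Define $T$ from $q$ as before, and let $\lambda_j$ be the eigenvalues of $T^*T$ on centered functions. For every $\tau>0$, there is an estimator with
$$\mathbb E\,\mathcal R(\hat f)\le B^2\Big(2\tau\,KL(p\|q)+\frac1N\sum_{\lambda_j>\tau}\lambda_j\Big).$$
For patch views, this gives the bound $B^2\big(2\eta^{k+1}\kappa+(1+C_\varphi I)^k/N\big)$.

*Proof.* See Appendix G.

## 6 Conclusion and Future Work

For disjoint patches, bootstrapping with a suitable residual class is first-order minimax optimal. Its limiting worst-case error is proportional to the uncaptured information, and each further factor $I$ in the sample size multiplies this error by $\eta$.

The exact formula assumes a fixed patch size, a fixed terminal noise level and a bounded second moment of the density ratio. We make no claim that Algorithm 1 is computationally efficient. Overlapping views and the transitions at $N\asymp I^k$ remain open.

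# Appendix

## A Auxiliary lemmas

### A.1 Posterior concentration

Under any product law $q$, the patches remain independent given $z$. Let $V=\langle u,X-D_q(z)\rangle$ with $\|u\|\le1$. By Hoeffding's lemma, $V$ is conditionally sub-Gaussian with variance proxy $bU^2$. In particular,
$$\mathbb E_q[V^2\mid z]\le bU^2,\qquad \mathbb E_q[e^{V^2/(4bU^2)}\mid z]\le\sqrt2.\tag{4}$$

**Lemma 7.** Suppose $v_0=bU^2(\kappa_2(p)+\log(eN))$ is finite. There is a set of *good* $z$, of $p$-probability at least $1-1/N$, on which
$$\|D_p-D_q\|^2\le Cv_0,\qquad \mathbb E_p[e^{\langle u,X-D_p\rangle}\mid z]\le e^{Cv_0\|u\|^2}\quad\text{for all }u.$$

*Proof.* Put $\ell_z=\mathbb E_q[\ell\mid z]$. The posterior under $p$ has density $\ell/\ell_z$ with respect to the posterior under $q$. Let $w(z)=\mathbb E_q[(\ell/\ell_z)^{3/2}\mid z]$. By Cauchy–Schwarz,
$$\mathbb E_pw=\mathbb E_p(\ell/\ell_z)^{1/2}\le(\mathbb E_p\ell)^{1/2}(\mathbb E_p\ell_z^{-1})^{1/2}\le e^{\kappa_2/2}.$$
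Call $z$ good if $w(z)\le Ne^{\kappa_2/2}$. Markov's inequality gives the stated probability.

Hölder's inequality and (4) give $\mathbb E_p[e^{V^2/(12bU^2)}\mid z]\le2^{1/6}w^{2/3}$. By Jensen's inequality, $\mathbb E_p[e^{V^2/(Cv_0)}\mid z]\le2$ at good points. Hence the conditional mean of $V$ is $O(\sqrt{v_0})$, and $V$ minus this mean is sub-Gaussian with variance proxy $O(v_0)$. ∎

### A.2 Gaussian limits of regular forms

Limits in this subsection may be ordinary limits or limits along an ultrafilter. For each $n$, let $\zeta_i=(\zeta_{i,a})_a$, $i\le I_n$, be independent centered vectors. Their dimensions and entries are bounded uniformly in $i$ and $n$. A *form* of degree $d\ge1$ is
$$G=\sum A(\mathbf i_1,\dots,\mathbf i_d)\,\zeta_{\mathbf i_1}\cdots\zeta_{\mathbf i_d},\qquad \mathbf i=(i,a),$$
where the tensor $A$ vanishes whenever two of its slots carry the same patch $i$.

A sequence of forms of fixed degree is *regular* if the Euclidean norms $\|A\|$ are bounded and the following holds.

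- If $d=1$, the largest absolute entry of $A$ tends to zero.
- If $d\ge2$, every *flattening* of $A$ has operator norm tending to zero. A flattening is the matrix obtained by splitting the slots into two nonempty sets.

In both cases, the slices of $A$ obtained by fixing one index tend to zero uniformly in norm.

**Lemma 8.** A finite family of regular sequences with limiting covariance $\Sigma$ converges to $N(0,\Sigma)$ in law and in all moments.

*Proof.* We use a generalized Cauchy–Schwarz inequality. If each summation index occurs in at least two factors, and at most once in each, then $|\sum\prod_jA_j|\le\prod_j\|A_j\|$. This follows by summing out one index at a time.

Expand a mixed moment $\mathbb E\prod_jG_j$ by the moment–cumulant formula. The result is a sum over partitions of all slots. Singleton parts contribute zero. By independence, a cumulant vanishes unless all slots in its part carry the same patch. Thus a part contains at most one slot from each tensor.

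Link two tensors when they share a part. The contribution of a partition factors over the connected components, and each factor is bounded by the inequality above. Partitions whose components all have two tensors add up to Wick's formula. It remains to show that a component with at least three tensors tends to zero.

Suppose first that it has a part $P$ with $|P|\ge3$. Bound the cumulants by constants. Replace each tensor by $\bar A_j$, the sum of its absolute values over the indices $a$. Fix the patch $i$ of $P$ and apply the generalized inequality to the other indices. This bounds the component by
$$C\sum_i\prod_{j\in P}\|\bar A_j(i,\cdot)\|\le C'\max_i\|\bar A_{j_1}(i,\cdot)\|\to0,$$
where $j_1$ is any tensor meeting $P$.

Otherwise all parts are pairs. Absorb the square root of $\mathrm{Cov}(\zeta)$, which has bounded operator norm, into every slot. Some tensor $A_1$ is linked both to a tensor $A_2$ and to a third tensor. Contract $A_1$ with $A_2$ along all their common pairs. The result has norm at most $\|A_2\|$ times the operator norm of a flattening of $A_1$, so it tends to zero. Now apply the generalized inequality to the remaining factors.

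The moments therefore converge to Gaussian moments, which determine the limit law. ∎

**Lemma 9.** Let the pairs $(\zeta_i,O_i)$ be independent over $i$. Let $G$ be a vector of regular sequences, and put $W_n=\mathbb E[G\mid O]$. Suppose that $G$ and $W_n$ have limiting covariances $\Sigma$ and $\Sigma'$. Then $W_n$ converges in law to $N(0,\Sigma')$. For every bounded Lipschitz $F$,
$$\big\|\mathbb E[F(G)\mid O]-\widetilde F(W_n)\big\|_2\to0,\qquad \widetilde F(w)=\mathbb EF\big(w+N(0,\Sigma-\Sigma')\big).$$

*Proof.* Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $O$, and let $G'$ be the corresponding copy of $G$. Then $G$, $G'$ and $W_n$ are regular in the independent vectors $(\zeta_i,\zeta_i',\mathbb E[\zeta_i\mid O_i])$. The vectors $W_n$, $G-W_n$ and $G'-W_n$ are uncorrelated. By Lemma 8, their limits are independent Gaussians. The squared norm in the statement equals
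$$\mathbb E\big[(F(G)-\widetilde F(W_n))(F(G')-\widetilde F(W_n))\big],$$
and so tends to zero. ∎

**Lemma 10.** Let $W\sim N(0,\Sigma')$ with $\Sigma'\preceq\lambda\,\mathrm{Id}$ and $\lambda\le1$. Let $u=W+N(0,\mathrm{Id}-\Sigma')$, with independent noise. Every bounded positive density $F$ with respect to the law of $u$ satisfies $\mathrm{Ent}\,\mathbb E[F(u)\mid W]\le\lambda\,\mathrm{Ent}\,F$.

*Proof.* The case $\lambda=0$ is trivial. Entropy decay for the Ornstein–Uhlenbeck semigroup, which is equivalent to the logarithmic Sobolev inequality of Gross (1975), is the stated bound with $u'=\sqrt\lambda\,u+\sqrt{1-\lambda}\,Z$ in place of $W$. Given $u$, the vector $W$ has the law of $\lambda^{-1/2}\Sigma'u'+N(0,\Sigma'-\Sigma'^2/\lambda)$. Data processing completes the proof. ∎

### A.3 A Bayes risk bound

**Lemma 11.** Draw $\theta$ from a prior. Let $\mathcal T$ be information that includes the training data from $p_\theta$, and put $\bar p=\mathbb E[p_\theta\mid\mathcal T]$. For any fixed law $q$ on the cube, every estimator satisfies
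$$\mathbb E\,\mathcal R(\hat f)\ge\mathbb E\,KL(p_\theta^S\|q^S)-\mathbb E\,KL(\bar p\|q).$$

*Proof.* For a fresh pair $(X,z)$ from $p_\theta$, we have $D_{p_\theta}=\mathbb E[X\mid z,\theta,\mathcal T]$ and $D_{\bar p}=\mathbb E[X\mid z,\mathcal T]$. Orthogonality of conditional expectations gives
$$\mathbb E\|\hat f-D_{p_\theta}\|^2\ge\mathbb E\|D_{\bar p}-D_{p_\theta}\|^2=\mathbb E\|D_{p_\theta}-D_q\|^2-\mathbb E\|D_{\bar p}-D_q\|^2 .$$
Apply (3) to both terms, and data processing to the second. ∎

## B Proof of Theorem 1

If the minimum in $v$ equals $m$, call every $z$ good and use Hoeffding's lemma. Otherwise use Lemma 7. In both cases $\xi=X-D_p(z)$ satisfies $\mathbb E[e^{\langle u,\xi\rangle}\mid z]\le e^{C_0v\|u\|^2}$ at good points.

Fix $r_*$ with $R_*:=R(g+r_*)\le\Delta^2+mU^2/N$. Put $\beta=\gamma/27$ and
$$a_r=\|g+r-D_p\|,\quad u_r=r-r_*,\quad d_r=a_r^2-a_{r_*}^2,\quad e_r=a_r^2+a_{r_*}^2 .$$
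Then $d_r^2\le2M^2e_r$ and $\|u_r\|^2\le2e_r$. Write $P$ for expectation and $\hat P$ for the average over the $NK$ training pairs. Define
$$W_1=\sup_r\big[(P-\hat P)d_r-\beta(P+\hat P)e_r\big],\qquad W_2=\sup_r\hat P\big[2\langle u_r,\xi\rangle1_{\rm good}-\beta e_r\big],$$
$$W_3=\hat P1_{\rm bad},\qquad W_4=\hat Pa_{r_*}^2 .$$
Each $W_j$ is convex in $\hat P$, and $\hat P$ is an average of $K$ empirical laws of $N$ i.i.d. pairs. By Jensen's inequality, it suffices to bound their exponential moments when $K=1$.

For $W_1$, a ghost sample, random signs $\sigma_n$ and Cauchy–Schwarz give
$$\mathbb Ee^{\lambda NW_1}\le\mathbb E\exp\Big(2\lambda\sup_r\sum_n[\sigma_nd_r(z_n)-\beta e_r(z_n)]\Big).$$
Condition on the $z_n$. Passing to an $\epsilon$-cover changes the sum by at most $CN\epsilon\sqrt mU$. For a fixed $r$, the expectation over the signs is at most $\exp\sum_n(4\lambda^2M^2-2\lambda\beta)e_r(z_n)$. This is at most one when $\lambda=\beta/(2v)$.

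For $W_2$, condition on the $z_n$ and use the same cover, at the same cost. For a fixed $r$, the exponential moment is at most $\exp\sum_n(8C_0v\lambda^2-\lambda\beta)e_r(z_n)$. This equals one when $\lambda=\beta/(8C_0v)$.

Finally, $e^x\le1+2x$ on $[0,1]$ gives
$$\mathbb Ee^{NW_3}\le e^2,\qquad \mathbb Ee^{N(W_4-2R_*)/(4mU^2)}\le1.$$

Sum over the cover and apply Markov's inequality. With probability at least $1-\delta$, each of $W_1$, $W_2$, $8mU^2W_3/\beta$ and $W_4-2R_*$ is at most
$$\mathcal E=\frac{C[v\log\mathcal N+mU^2\log(2/\delta)]}{\beta N}+C\epsilon\sqrt mU.$$

Now take $r=\hat r$ and drop the subscript. Minimality gives $\hat Pd\le2\hat P\langle u,\xi\rangle$. At bad points, use $2\langle u,\xi\rangle\le\beta e+8mU^2/\beta$. It follows that $\hat Pd\le2\beta\hat Pe+2\mathcal E$. Since $\hat Pe=\hat Pd+2W_4$, we get $\hat Pe\le8R_*+8\mathcal E$. The bound on $W_1$ then yields
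$$Pd\le3\beta\hat Pe+\beta(Pd+2R_*)+3\mathcal E .$$
Thus $(1-\beta)Pd\le26\beta R_*+4\mathcal E$, so $Pd\le\gamma R_*+5\mathcal E$. This proves the theorem, because $Pd=R(g+\hat r)-R_*$. ∎

For the remark after the theorem, let $\pi$ be the projection onto the ball. It is a contraction, and $g+\pi r$ stays in the cube by convexity. By Lemma 7, the distance from $D_p-g$ to the ball is at most $\|g-D_q\|+2\sqrt mU1_{\rm bad}$. Hence $\|g+\pi r-D_p\|$ exceeds $a_r$ by at most this amount.

## C Proof of Theorem 2

Suppose that the theorem fails. For each $n$, choose $I_n$ and a law $p^{(n)}$, with density ratio $\ell_n$, for which no member of $\mathcal D_{2^n}$ works.

All limits are taken along a fixed free ultrafilter. Objects need only be defined for a set of $n$ in this ultrafilter, so a quantity with finitely many possible values may be treated as constant. Let $\eta$ and $\kappa$ be the limits of $\eta(p^{(n)})$ and $\kappa(p^{(n)})\le\log B$. Unmarked expectations are under the product laws. Fix $\varepsilon\in(0,1)$. Constants $C_B$ depend only on $B$.

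We use the Hoeffding decomposition of $L^2(q)$. Its component indexed by a set of $d$ patches is the tensor product of their centered $L^2$ spaces, and has *degree* $d$. The operator $T$ maps distinct components to orthogonal subspaces. On degree $d$, its squared norm is at most $\eta(p)^d\le\rho^{2d}$.

**Step 1: reduction to finite alphabets.** The kernel of $T_i$ is $\varphi(y-x)/p_i^S(y)$. By (2), it is a bounded Lipschitz function of $x$ with values in $L^2(p_i^S)$, with constants depending only on $b,U,S$.

Take a dyadic grid with $J$ cells. Merge every cell of mass less than $\beta/J$ into a heaviest cell, where $0<\beta<1$. Let $\omega_i\in\{1,\dots,J\}$ be the resulting label of $X^i$, and let $\Pi_i$ be conditional expectation given $\omega_i$. The merged cells have total mass at most $\beta$, so
$$\|T_i-T_i\Pi_i\|_{HS}^2\le C(\text{mesh}^2+\beta).$$
Choose $J$ and $\beta$, independently of $n$, so that this norm is at most $(1-\rho)\varepsilon$.

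Put $\Pi=\bigotimes_i\Pi_i$. On a component of degree $d$, telescoping bounds the norm of $T-T\Pi$ by $d\rho^{d-1}(1-\rho)\varepsilon\le\varepsilon$. Distinct components have orthogonal images. Therefore
$$\|T\ell_n-T\Pi\ell_n\|_2\le\varepsilon\sqrt B.\tag{5}$$

Every label that occurs has probability at least $\beta/J$. Thus orthonormal bases $(\zeta_{i,a})_a$ of the centered functions of $\omega_i$ are uniformly bounded, and Section A.2 applies. Hypercontractivity on finite product spaces (O'Donnell, 2014, Chapter 10) gives
$$\|G\|_4\le C(d,J,\beta)\|G\|_2\tag{6}$$
for every function $G$ of the labels with degree at most $d$.

**Step 2: Gaussian coordinates.** Let $\mathbb H$ be the Hilbert ultraproduct of the $L^2$ spaces of the labels. It consists of the bounded sequences, modulo those whose norm has limit zero.

A *frame* is a sequence $\xi_n=(\omega_{V_n},G_1,\dots,G_t)$. Here $V_n$ is a list of distinct patches of fixed length. The $G_j$ are regular sequences of forms that are orthonormal in $\mathbb H$ and do not involve the patches in $V_n$.

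By Lemma 8, $\xi_n$ converges in law and in moments to $\nu=\nu_0\otimes N(0,\mathrm{Id}_t)$, where $\nu_0$ has finite support. Hence $\Phi\mapsto(\Phi(\xi_n))_n$, defined for continuous $\Phi$ of polynomial growth, extends to an isometry from $L^2(\nu)$ onto a subspace $\mathbb H_\xi$.

Any finite collection of labels and regular sequences can be expressed through a single frame. First collect the patches of the labels into $V_n$. Next delete all monomials that meet $V_n$, which changes each tensor by $o(1)$ because its slices tend to zero. Finally apply Gram–Schmidt in $\mathbb H$ within each degree. Each original form is then a fixed linear combination of the new ones, up to $o(1)$ in $L^2$.

Bounded Lipschitz functions are dense in $L^2(\nu)$. It follows that any two spaces $\mathbb H_\xi$ lie in a third. Let $\mathbb V$ be the closure of their union.

*Claim: $\mathbb V$ contains every bounded sequence of bounded degree.*

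Let $\mathbb P_d\subset\mathbb H$ be the closed subspace of sequences of degree at most $d$. By (6), multiplication $\mathbb P_a\times\mathbb P_{a'}\to\mathbb P_{a+a'}$ is well defined and continuous. Let $\mathbb A$ be the algebra generated by the regular sequences and the bounded sequences of functions of one label. The construction above shows that $\mathbb A\subset\mathbb V$. We prove by induction that $\mathbb A\cap\mathbb P_d$ is dense in $\mathbb P_d$. The case $d=0$ is clear.

Let $G\in\mathbb P_d$ be orthogonal to $\mathbb A\cap\mathbb P_d$. By induction, $G$ is orthogonal to $\mathbb P_{d-1}$. It is therefore represented by forms of degree $d$ with symmetric tensors $A$.

If $d=1$, orthogonality to the basis function with the largest coefficient shows that $G$ is regular.

If $d\ge2$, let $1\le a<d$. By induction and continuity, $G$ is orthogonal to every product $G'G''$ with $G'\in\mathbb P_a$ and $G''\in\mathbb P_{d-a}$. Let $A',A''$ be top unit singular vectors of the flattening of $A$ into $a$ and $d-a$ slots, taking them to be zero if $A=0$. They vanish on repeated patches, so they define forms $G',G''$ of bounded norm. Terms of $G'G''$ with a repeated patch have degree less than $d$. Hence
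$$\mathbb E[GG'G'']=d!\,\langle A,A'\otimes A''\rangle,$$
which is $d!$ times the operator norm of the flattening. So $G$ is again regular.

In both cases $G\in\mathbb A\cap\mathbb P_d$, which forces $G=0$. This proves the claim.

**Step 3: a limiting density.** Let $\boldsymbol\ell=(\Pi\ell_n)_n\in\mathbb H$. Choose a frame such that the projections of $\boldsymbol\ell$ onto $\mathbb H_\xi$ and $\mathbb V$ are within $\varepsilon$ of each other. Let $F_0\in L^2(\nu)$ represent the first projection. For bounded continuous $\Phi$,
$$\int F_0\Phi\,d\nu=\lim\mathbb E_{p^{(n)}}\Phi(\xi_n)\le\kappa+\log\int e^\Phi d\nu .$$
The equality shows that $F_0$ is a probability density. The inequality and the Donsker–Varadhan formula give $\mathrm{Ent}\,F_0\le\kappa$. Also $\|F_0\|_2^2\le B$.

Choose a compactly supported Lipschitz density $F_1$ with $\|F_1-F_0\|_2\le\varepsilon$. Put $F=(1-\varepsilon)F_1+\varepsilon$, so that $\|F-F_0\|_2\le C_B\varepsilon$.

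By the claim, the part of $\boldsymbol\ell$ orthogonal to $\mathbb V$ has no component of degree at most $d$, for any $d$. Its image under $T$ has limiting norm at most $\rho^{d+1}\sqrt B$ for every $d$, and hence vanishes. Together with (5), this gives
$$\lim\|T\ell_n-T[F(\xi_n)]\|_2\le C_B\varepsilon.\tag{7}$$

Let $\psi(x,w)=x\log(x/w)$. For $x,x'\ge0$ and $w\ge\varepsilon$,
$$|\psi(x,w)-\psi(x',w)|\le C|x-x'|^{1/2}(1+x+x')+|x-x'|\big(\log(1/\varepsilon)+w\big).\tag{8}$$
Taking $w=1$ and using Cauchy–Schwarz gives $\mathrm{Ent}\,F\le\kappa+C_B\sqrt\varepsilon$.

**Step 4: averaging out the high degrees.** Split the forms of the frame into $G^-$, of degree at most $k$, and $G^+$, of larger degree. With $u^+$ standard Gaussian, define
$$\bar F(a,u^-)=\mathbb E\,F(a,u^-,u^+),\qquad h_n=\bar F(\omega_{V_n},G^-).$$
The function $\bar F$ is bounded, Lipschitz, at least $\varepsilon$, and constant outside a compact set. Extend it from integer labels to real arguments as a Lipschitz function with the same bounds. Each label is a polynomial of degree at most one on every finer dyadic grid. Hence $h_n\in\mathcal D_L$ for an $L$ that does not depend on $n$.

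Since $\mathbb Eh_n\to1$, the bounds (7) and (8) give
$$\lim KL\big((p^{(n)})^S\|(h_n\cdot q)^S\big)=\lim\mathbb E\psi(T\ell_n,Th_n)\le\lim\mathbb E\psi\big(T[F(\xi_n)],Th_n\big)+C_B\sqrt\varepsilon.\tag{9}$$

The function $\psi$ is jointly convex. Conditioning on $\omega_{V_n}$ as well as $Y_S$ can therefore only increase the last expectation. The pair $(G,TG)$ involves only patches outside $V_n$. Apply Lemma 9 for each value of $\omega_{V_n}$. Both arguments of $\psi$ stay in a compact subset of $(0,\infty)$, so the last limit in (9) is at most
$$\mathbb E\,\psi\big(\mathbb E[F(a,u)\mid a,W],\ \mathbb E[\bar F(a,u^-)\mid a,W]\big).\tag{10}$$
Here $a\sim\nu_0$ is independent of $(u,W)$, with $W\sim N(0,\Sigma')$, $u=W+N(0,\mathrm{Id}-\Sigma')$ and $\Sigma'=\lim\mathrm{Cov}(TG)$.

Different degrees have orthogonal images under $T$. Thus $(u^-,W^-)$ and $(u^+,W^+)$ are independent, and $\mathrm{Cov}(W^+)\preceq\eta^{k+1}\mathrm{Id}$. Use convexity once more to condition on $u^-$ in (10). For fixed $(a,u^-)$, apply Lemma 10 to the density $F(a,u^-,\cdot)/\bar F(a,u^-)$. This bounds (10) by
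$$\eta^{k+1}\,\mathbb E\psi(F,\bar F)=\eta^{k+1}(\mathrm{Ent}\,F-\mathrm{Ent}\,\bar F)\le\eta^{k+1}\kappa+C_B\sqrt\varepsilon .$$

For small $\varepsilon$, the left side of (9) is therefore strictly less than $\eta^{k+1}\kappa+\delta$. So $h_n$ satisfies the theorem for some $n$ with $2^n\ge L$. This contradicts the choice of $p^{(n)}$. ∎

## D Proof of Theorem 3

Take $L$ and $h\in\mathcal D_L$ from Theorem 2 with tolerance $\delta/2$, and put $J=L^b$. Constants in this proof depend on $b,U,S,B,k,L$, and on $\alpha$ only where indicated.

**The patch models.** Let $Q_i$ and $\hat Q_i$ be the joint laws of the cell of $X^i$ and the noisy patch $Y^i_S$, under $p_i$ and $\hat p_i$ respectively. Put $\Lambda=\sum_iKL(Q_i\|\hat Q_i)$.

Fix $i$. Let cell $c$ have mass $w_c$ and sample count $n_c$, and put $\hat w_c=(n_c+1)/(N'+J)$. By (2), $\hat Q_i(c,y)\ge\hat w_c\varphi_-(y)$. Given $n_c$, the samples in the cell are i.i.d., so
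$$\mathbb E\big[(\hat Q_i-Q_i)^2(c,y)\mid n_c\big]\le2\varphi_+(y)^2\Big[(\hat w_c-w_c)^2+\frac{\hat w_c}{N'+J}\Big].$$
The binomial bound $w_c\,\mathbb E(n_c+1)^{-1}\le(N'+1)^{-1}$ gives $\mathbb E\sum_c(\hat w_c-w_c)^2/\hat w_c\le J/N'$. Since $KL\le\chi^2$,
$$\mathbb E\Lambda\le4C_\varphi JI/N'.\tag{11}$$

**The size of the net.** The polynomials of degree at most $k$ form a space of dimension at most $D=(1+JI)^k$. Their clipped versions thus have pseudo-dimension at most $D$. By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension $D$ has a $t$-cover of size at most $e(D+1)(2e/t)^D$ in $L^1$ of any probability law. The outer functions $F$ have finite uniform covers that do not depend on $I$. Hence $\log|\mathcal H|\le C_\alpha I^k$.

**The bias.** Choose $h'\in\mathcal H$ with $\mathbb E_{\hat q}|h-h'|\le\alpha$. Let $\hat T$ be the analogue of $T$ for $\hat q$. Then
$$KL\big(p^S\|(h'\cdot\hat q)^S\big)-KL\big(p^S\|(h\cdot q)^S\big)=\mathbb E_p\log\frac{q^S}{\hat q^S}+\mathbb E_p\log\frac{Th}{\hat Th'}+\log\frac{\mathbb E_{\hat q}h'}{\mathbb E_qh}.$$
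The laws $p$ and $q$ have the same patch marginals, so the first term equals $KL(q^S\|\hat q^S)\le\Lambda$.

The functions $h,h'$ depend only on cells and take values in $[1/L,L]$. Pinsker's inequality and the chain rule give
$$|\mathbb E_{\hat q}h'-\mathbb E_qh|\le\alpha+L\sqrt\Lambda,\qquad \mathbb E_q|Th-\hat Th'|\le\alpha+2L\sqrt\Lambda .$$
The logarithm is $L$-Lipschitz on $[1/L,L]$, which controls the third term. By Cauchy–Schwarz, the second term is at most $L\sqrt{BL(\alpha+2L\sqrt\Lambda)}$. Using (3), for $\alpha\le1$ we obtain
$$\mathcal R(g+r_{h'})\le\eta(p)^{k+1}\kappa(p)+\delta/2+C(\sqrt\alpha+\Lambda^{1/4}+\Lambda).\tag{12}$$

**The estimation error.** Condition on the patch data. For any $h\in\mathcal H$,
$$r_h(z)=\frac{\mathrm{Cov}_{\hat q}(X,h\mid z)}{\mathbb E_{\hat q}[h\mid z]}.$$
Applying (4) to $\hat q$ gives $\|r_h\|\le M_0:=\sqrt bUL^2$. Decompose the loss as
$$\|g+r_h-X\|^2-\|g-X\|^2=\|r_h\|^2-2\langle r_h,X-D_q\rangle+2\langle r_h,g-D_q\rangle .$$
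By (4) and Cauchy–Schwarz,
$$\mathbb E_p\exp\Big(\frac{\langle r_h,X-D_q\rangle^2}{8bU^2M_0^2}\Big)\le2^{1/4}\sqrt B .$$
The first two terms of the loss are therefore sub-Gaussian, with a constant that does not depend on $I$. When $K=1$, the expected maximum over $\mathcal H$ of their absolute empirical deviations is at most $C\sqrt{\log(2|\mathcal H|)/N}$. Convexity gives the same bound for every $K$.

The expected maximal deviation of the third term is at most $4M_0\mathbb E_p\|g-D_q\|$. The function $\|g-D_q\|^2$ is a sum over patches, so it has the same mean under $p$ and $q$. By (3), this mean is at most $2\Lambda/S$.

The excess risk of an empirical minimizer is at most twice the maximal deviation. Combining this with (11) and (12), for $N'\ge I$ we get
$$\mathbb E\,\mathcal R(\hat f)\le\eta(p)^{k+1}\kappa(p)+\frac\delta2+C\sqrt\alpha+C\Big(\frac I{N'}\Big)^{1/4}+C_\alpha\sqrt{\frac{I^k}N}.$$
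Choose $\alpha$ small, and then choose the constant in the sample sizes large. ∎

## E Proof of Theorem 4

The upper bound follows from Theorem 3, because $\delta$ is arbitrary and patch data can be simulated from $\mu$. We prove the lower bound. Put $d=k+1\ge2$ and $q=\mu^{\otimes I}$.

**Hidden signs.** Choose a bounded $\phi$ with $\mathbb E_\mu\phi=0$ and $\mathbb E_\mu\phi^2=1$, such that $\eta'=\|T_1\phi\|_2^2$ is close to $\eta$. Fix $0<c<1/\|\phi\|_\infty$. Given signs $\omega_i\in\{\pm1\}$, draw the patches independently from
$$X^i\sim(1+c\,\omega_i\phi)\,\mu.\tag{13}$$
Uniform signs produce $q$. Under that law, $\mathbb E[\omega_i\mid X]=c\phi(X^i)$ has variance $c^2$, and $\mathbb E[\omega_i\mid Y_S]=cT_i\phi$ has variance $c^2\eta'$.

**The prior.** Form $d$ disjoint groups of $n=\lfloor I/d\rfloor$ patches. Write $\omega^j_i$ for the $i$th sign in group $j$. For a tensor $\theta\in\{\pm1\}^{n^d}$, put
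$$G_\theta=n^{-d/2}\sum\theta_{i_1\dots i_d}\,\omega^1_{i_1}\cdots\omega^d_{i_d}.$$
If $\theta$ is uniform, each flattening $A$ of $n^{-d/2}\theta$ satisfies $\mathbb E\,\mathrm{tr}(AA^\top)^2\le2/n$. Let $\Theta$ be the set of $\theta$ for which all these flattenings have operator norm at most $n^{-1/8}$. By Markov's inequality, $\Theta$ has probability tending to one.

Take the prior to be uniform on $\Theta$. Every sequence of forms $G_\theta$ with $\theta\in\Theta$ is regular. The limits in Lemmas 8 and 9 therefore hold uniformly over $\Theta$.

**The laws $p_\theta$.** Fix $0<\kappa'<\kappa$, and define $a>0$ by $a^2c^{2d}=2\kappa'$. Let $F$ be a Lipschitz density with respect to $N(0,1)$, bounded above and away from zero, that is close in $L^2$ to $F_*(u)=e^{au-a^2/2}$. Draw $\omega$ with probability proportional to $F(G_\theta)$, and let $p_\theta$ be the law produced by (13).

Flipping all signs in two groups leaves $G_\theta$ unchanged. Each sign is therefore unbiased, and every patch has law exactly $\mu$.

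By Lemma 9, the densities $dp_\theta/dq$ and $dp_\theta^S/dq^S$ converge in law, under $q$, to
$$\mathbb E[F(W+N(0,1-\tau))\mid W],\qquad W\sim N(0,\tau),$$
with $\tau=c^{2d}$ and $\tau=c^{2d}\eta'^d$ respectively. They are uniformly bounded, so their entropies and second moments converge too.

For $F_*$, the displayed density is $e^{aW-a^2\tau/2}$. It has entropy $a^2\tau/2$ and second moment $e^{a^2\tau}$. Both quantities are continuous in $F\in L^2$, by (8) and the contractivity of conditional expectation. Recall that $\kappa'<\kappa$ and $e^{2\kappa'}<B$. Given $\varepsilon>0$, we can thus choose $F$ so that, for large $I$ and all $\theta\in\Theta$,
$$\kappa(p_\theta)\le\kappa,\qquad \mathbb E_q(dp_\theta/dq)^2\le B,\qquad KL(p_\theta^S\|q^S)\ge\kappa'\eta'^d-\varepsilon.\tag{14}$$

**The predictive law is close to $q$.** Let $\mathcal T$ be the training data, and let $\theta,\theta'$ be conditionally independent draws from the posterior. Their mutual information is at most that between $\theta$ and $\mathcal T$, which is at most $N\kappa$.

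Fix $t>0$. Under the product of the priors, Hoeffding's inequality gives the event $|\langle\theta,\theta'\rangle|>tn^d$ probability at most $8e^{-t^2n^d/2}$, for large $n$. Data processing for the indicator of this event shows that its actual probability is at most
$$\frac{N\kappa+\log2}{t^2n^d/2-\log8}\longrightarrow0 .$$
Thus the covariance $\mathbb E_\omega[G_\theta G_{\theta'}]=n^{-d}\langle\theta,\theta'\rangle$, computed under uniform signs, tends to zero in probability.

Data processing from $\omega$ to $X$, Lemma 8 and bounded convergence now give
$$\mathbb E\,KL(\bar p\|q)\le\mathbb E\,\chi^2(\bar p\|q)\le\mathbb E\,\frac{\mathbb E_\omega[F(G_\theta)F(G_{\theta'})]}{\mathbb E_\omega F(G_\theta)\ \mathbb E_\omega F(G_{\theta'})}-1\longrightarrow0 .$$
Lemma 11 and (14) yield $\liminf\mathfrak M_{I,N}(\kappa,B)\ge\kappa'\eta'^d-\varepsilon$. Let $\varepsilon\to0$, $\kappa'\to\kappa$ and $\eta'\to\eta$. ∎

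## F Proof of Theorem 5

Use the channel (13). Let $j_X$ and $j_Y$ be the mutual information between a uniform sign and its clean and noisy patch, respectively. Since $\phi$ is bounded, a Taylor expansion gives $j_X\sim c^2/2$ and $j_Y\sim c^2\eta'/2$ as $c\to0$. Fix $c$ and put $\beta=\kappa/(Ij_X)$, which is less than one for large $I$.

Let $\theta=(w_1,\dots,w_{NI})$ be independent uniform words in $\{\pm1\}^I$. Define $p_\theta$ through a label $\lambda$.

- With probability $1-\beta$, set $\lambda=0$ and draw $\omega$ uniformly.
- Otherwise, draw $\lambda=(j,\pm)$ uniformly and set $\omega=\pm w_j$.

Then apply (13). Every patch has law $\mu$.

Given $\lambda$, the patches are independent. Each word occurs with both signs, so the average over $\lambda$ of $KL(\mathrm{law}(X\mid\lambda)\|q)$ is exactly $\beta Ij_X=\kappa$. By convexity, $\kappa(p_\theta)\le\kappa$.

The corresponding average for $Y_S$ is $\beta Ij_Y$. It equals $KL(p_\theta^S\|q^S)$ plus the mutual information between $\lambda$ and $Y_S$. Therefore
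$$KL(p_\theta^S\|q^S)\ge\kappa\,j_Y/j_X-H(\lambda),\qquad H(\lambda)\le\beta\log(2eNI/\beta)\to0 .$$

Let $\mathcal T$ consist of the training data, their labels and the words that they use. At most $N$ words are revealed. The others remain uniform, so their components average to $q$. By convexity, $KL(\bar p\|q)\le\kappa/I$. Lemma 11 gives $\liminf\mathfrak M_{I,N}(\kappa,\infty)\ge\kappa j_Y/j_X$. Let $c\to0$ and then $\eta'\to\eta$. ∎

## G Proof of Proposition 6

By (2), applied in dimension $m$, the operator $T$ is Hilbert–Schmidt. Let $\phi_j$ be orthonormal eigenfunctions for the $\lambda_j$, and write $\ell=dp/dq$. Define
$$\hat u=1+\sum_{\lambda_j>\tau}\Big(\frac1N\sum_n\phi_j(X_n)\Big)T\phi_j .$$
The $T\phi_j$ are orthogonal with squared norms $\lambda_j$, and $\mathrm{Var}_p\,\phi_j\le B$. Hence
$$\mathbb E\|\hat u-T\ell\|_2^2\le\tau\|\ell-1\|_2^2+\frac BN\sum_{\lambda_j>\tau}\lambda_j .$$
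On $[0,B]$ we have $x\log x-x+1\ge(x-1)^2/(2B)$, so $\|\ell-1\|_2^2\le2B\,KL(p\|q)$.

Project $\hat u$ onto the closed convex set $\{Th:\ 1/B\le h\le B,\ \mathbb E_qh=1\}$. This set contains $T\ell$, so the projection $T\hat h$ is at least as close to $T\ell$ as $\hat u$ is. By (3) and $KL\le\chi^2$,
$$\mathcal R(D_{\hat h\cdot q})\le B\|T\hat h-T\ell\|_2^2 .$$
This proves the first bound.

For patch views, each eigenvalue is a product of eigenvalues of distinct patches. Those exceeding $\eta^{k+1}$ involve at most $k$ patches. Since $\|T_i\|_{HS}^2\le C_\varphi$, their sum is at most $(1+C_\varphi I)^k$. ∎
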